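# Necessary and Sufficient Conditions for Oracle Inequalities in Ill-posed Linear Models with Sub-Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask for which functions $Q$ the model $Y=X\beta+\sigma\varepsilon$, with $X$ of full column rank, admits an estimator satisfying $\mathbf E\|\hat\beta-\beta\|^2\le C\,Q(\beta)$ for all $\beta$ and all sub-Gaussian noise vectors $\varepsilon$, whose coordinates may be dependent. If $Q$ is nondecreasing in the moduli of the SVD coefficients of $\beta$, we determine the best $C$ up to an absolute factor, for every spectrum $\lambda(k)$ of $X^\top X$. In particular, the minimax risk over any closed solid set $\mathcal W$, convex or not, is equivalent to $\mathbf E\max_{h\in\mathcal W}\sum_k\min\{h^2(k),\sigma^2\xi^2(k)/\lambda(k)\}$, where $\xi$ is standard Gaussian. For white Gaussian noise alone, this formula is exact up to absolute factors when $\mathcal W$ is defined by a coordinatewise additive constraint. In general it is exact up to the logarithm of the condition number, and an unbounded gap can occur. For arbitrary norms and even quasi-subadditive $Q$, we show that oracle inequalities under sub-Gaussian noise are equivalent to deterministic stability inequalities.

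**Keywords:** ill-posed linear model, oracle inequality, minimax risk, risk hull, solid set, sub-Gaussian noise.

**2020 Mathematics Subject Classification:** Primary 62C20; secondary 62G05, 62J05.

## 1 Introduction and main results

Consider the problem of estimating $\beta\in\mathbb R^p$ from the data

$$Y=X\beta+\sigma\varepsilon, \tag{1.1}$$

where $X$ is a given $n\times p$ matrix of rank $p$. The noise belongs to the class $\mathcal E$ of sub-Gaussian vectors, defined in any dimension by

$$\mathbf E\exp\langle u,\varepsilon\rangle\le\exp(\|u\|^2/2)\quad\text{for all }u.$$

Here $\|\cdot\|$ is the Euclidean norm. The letter $\xi$ always denotes a standard Gaussian vector, so $\xi\in\mathcal E$.

Let $\lambda(1)\ge\dots\ge\lambda(p)>0$ be the eigenvalues of $X^\top X$ and $e_k$ its orthonormal eigenvectors, and put $e_k^*=Xe_k/\sqrt{\lambda(k)}$. We identify $\beta$ with its coefficients $\beta(k)=\langle\beta,e_k\rangle$. The least squares estimate $V$ has the coefficients

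$$V(k)=\beta(k)+s(k)\varepsilon(k),\qquad s(k)\stackrel{\rm def}{=}\frac{\sigma}{\sqrt{\lambda(k)}}, \tag{1.2}$$

where $\varepsilon(k)=\langle\varepsilon,e_k^*\rangle$. The vector $(\varepsilon(k))_{k\le p}$ also belongs to $\mathcal E$, and we keep the letter $\varepsilon$ for it. Products, quotients, moduli and inequalities of vectors are understood coordinatewise. The vector $a\wedge x$ has the coordinates $\min\{|a(k)|,|x(k)|\}$.

When the eigenvalues are small, $V$ has to be regularized. A data-driven regularization is usually justified by an oracle inequality

$$\mathbf E\|\hat\beta-\beta\|^2\le C\,Q(\beta)\quad\text{for all }\beta. \tag{1.3}$$

For instance, $Q$ may be the risk of the best spectral cut-off,

$$R_\circ(\beta)=\min_{1\le m\le p}\Big\{\sum_{k>m}\beta^2(k)+\sum_{k\le m}s^2(k)\Big\}. \tag{1.4}$$

A bound on the maximal risk over a set $\mathcal W$ is the case $Q=Q_{\mathcal W}$, where $Q_{\mathcal W}=1$ on $\mathcal W$ and $Q_{\mathcal W}=\infty$ elsewhere.

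Chernousova and Golubev [3] proved that Mallows' choice of the cut-off is rate optimal over Sobolev-type ellipsoids when the spectrum is polynomial. They also pointed out that a pointwise inequality with $R_\circ$ is not available for this rule in general. Later work treats other ordered filters [14] and generalized cross-validation [12]. Cavalier and Golubev [2] and Golubev [9] derive oracle inequalities for ordered filters from a *risk hull*, which is a deterministic function that dominates the loss, in expectation, uniformly in the regularization parameter. Each of these papers studies a particular method. Our goal is to decide, for a given pair $(X,Q)$, whether any estimator satisfies (1.3).

The closest general results concern minimax risks in Gaussian noise. A set $\mathcal W$ is called *solid* if $\beta\in\mathcal W$ and $|h|\le|\beta|$ imply $h\in\mathcal W$. Donoho, Liu and MacGibbon [8] showed that for quadratically convex solid sets the minimax risk is equivalent to

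$$\max_{h\in\mathcal W}\sum_k\min\{h^2(k),s^2(k)\}. \tag{1.5}$$

This already fails for $\ell_1$-balls [7]. For general solid sets, thresholding attains (1.5) only within a factor of order $\log p$ [6]. For direct observations, the minimax risk is determined by local entropy on convex sets [17] and on star-shaped sets [18]. For general $X$, Donoho [5] settled the case of one linear functional on a convex set. Juditsky and Nemirovski [13] treat vector estimation, within logarithmic factors, for special families of convex sets and norms.

We call $Q:\mathbb R^p\to(0,\infty]$ an *oracle risk* if it is lower semicontinuous, $\inf Q>0$, and $Q$ is finite at $0$ and at some other point. It is *solid* if $|h|\le|\beta|$ implies $Q(h)\le Q(\beta)$. The best constants in (1.3) are

$$C_\varepsilon(Q)\stackrel{\rm def}{=}\inf_{\hat\beta}\sup_{\beta}\frac{\mathbf E\|\hat\beta-\beta\|^2}{Q(\beta)},\qquad C(Q)\stackrel{\rm def}{=}\inf_{\hat\beta}\sup_{\varepsilon\in\mathcal E}\sup_{\beta}\frac{\mathbf E\|\hat\beta-\beta\|^2}{Q(\beta)},$$

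where $\beta$ ranges over $\{Q<\infty\}$. In $C_\varepsilon(Q)$ the law of the noise is fixed and known. In particular, $C_\xi(Q)$ refers to white Gaussian noise.

For a solid oracle risk and $t>0$, define

$$F_t(x)\stackrel{\rm def}{=}\sup_{h\in\mathbb R^p}\big\{\|h\wedge x\|^2-tQ(h)\big\},\qquad H(Q)\stackrel{\rm def}{=}\inf\big\{t>0:\ \mathbf EF_t(s\xi)\le0\big\}. \tag{1.6}$$

Let $I(V)$ be the set of vectors $b$ such that each $b(k)$ lies between $0$ and $V(k)$. Consider the estimator

$$\hat\beta_t=\arg\min_{b\in I(V)}\big\{F_t(V-b)+tQ(b)\big\}. \tag{1.7}$$

**Theorem 1** *For any $X$ of rank $p$ and any solid oracle risk $Q$,*

$$\tfrac12H(Q)\le\sup_{\varepsilon\in\mathcal E}C_\varepsilon(Q)\le C(Q)\le384\,H(Q). \tag{1.8}$$

*For every $t>0$, every $\beta$ and every realization of the noise,*

$$\|\hat\beta_t-\beta\|^2\le6\big[tQ(\beta)+F_t(s\varepsilon)\big]. \tag{1.9}$$

*The choice $t=64H(Q)$ gives the upper bound in (1.8). The choice $t=H(Q)$ gives $C_\xi(Q)\le6H(Q)$.*

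The theorem requires no convexity or ordering, and no condition on the spectrum. Its constants do not depend on the dimension. The lower bound uses a noise whose law does not depend on $\beta$, but whose coordinates are in general dependent.

For a closed solid set $\mathcal W\ne\{0\}$, put $\Psi_{\mathcal W}(x)=\max_{h\in\mathcal W}\|h\wedge x\|^2$ and

$$H(\mathcal W)\stackrel{\rm def}{=}\mathbf E\Psi_{\mathcal W}(s\xi)=\mathbf E\max_{h\in\mathcal W}\sum_{k=1}^p\min\Big\{h^2(k),\frac{\sigma^2\xi^2(k)}{\lambda(k)}\Big\}. \tag{1.10}$$

**Corollary 1** *For any $X$ of rank $p$ and any closed solid set $\mathcal W\neq\{0\}$,*

$$\tfrac12H(\mathcal W)\le\inf_{\hat\beta}\sup_{\varepsilon\in\mathcal E}\sup_{\beta\in\mathcal W}\mathbf E\|\hat\beta-\beta\|^2\le384\,H(\mathcal W).$$

*The upper bound holds for the estimator $\arg\min_{b\in\mathcal W\cap I(V)}\Psi_{\mathcal W}(V-b)$, which does not use $\sigma$.*

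*Proof.* For $Q=Q_{\mathcal W}$ we have $F_t=\Psi_{\mathcal W}-t$. Hence $H(Q)=H(\mathcal W)$, and (1.7) does not depend on $t$. □

Thus, to pass from quadratically convex sets to all solid sets, one replaces the rectangle with half-sides $s(k)$ in (1.5) by the random rectangle with half-sides $s(k)|\xi(k)|$.

The next theorem gives lower bounds when the noise is known to be white Gaussian. Split $\{1,\dots,p\}$ into $J$ groups such that, within each group, the ratio of any two eigenvalues is at most $\Lambda$. Let $\beta_j$ be the restriction of $\beta$ to the $j$-th group.

**Theorem 2** *Let $Q$ be a solid oracle risk.*

*(a) One always has $C_\xi(Q)\ge H(Q)/(4\Lambda J)$.*

*(b) If $Q(\beta)=\sum_jQ_j(\beta_j)$ with nonnegative Borel functions $Q_j$, then $C_\xi(Q)\ge H(Q)/(4\Lambda)$.*

*(c) Let $\mathcal W=\{\beta:\sum_j\psi_j(\beta_j)\le1\}$, where the $\psi_j$ are nonnegative solid Borel functions with $\psi_j(0)=0$. If $\mathcal W$ is closed and $\mathcal W\ne\{0\}$, then $C_\xi(Q_{\mathcal W})\ge H(\mathcal W)/(64\Lambda)$.*

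For a constant spectrum, part (a) and Theorem 1 give $H(Q)/4\le C_\xi(Q)\le6H(Q)$ for every solid oracle risk. After rescaling the coefficients, this covers the prediction loss for any $X$. In general one may take $\Lambda=2$ and $J\le1+\log_2[\lambda(1)/\lambda(p)]$. The factor $J$ in (a) cannot be replaced by a constant, as Proposition 1 below shows. So we do not obtain a constant-factor formula for $C_\xi(Q)$ that covers all solid $Q$ and all spectra.

Finally, we drop all links between $Q$ and the SVD, and allow any norm $\|\cdot\|_\star$ on $\mathbb R^p$ as the loss. Let $S(Q)$ be the infimum of those $t>0$ for which there is an even convex function $\Phi:\mathbb R^n\to\mathbb R$ with

$$\|h\|_\star^2\le tQ(h)+\Phi(Xh/\sigma)\quad\text{for all }h,\qquad\sup_{\varepsilon\in\mathcal E}\mathbf E\Phi(\varepsilon)\le0. \tag{1.11}$$

The first condition is a stability inequality: it controls a vector by its regularity and by its image under $X$. Lemma 1 of [3] is an estimate of this kind for ellipsoids.

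**Theorem 3** *Let $X$ have rank $p$. Let $Q$ be an even oracle risk such that, for some $\kappa\ge2$,*

$$Q\big((a-b)/\kappa\big)\le Q(a)+Q(b)\quad\text{for all }a,b. \tag{1.12}$$

*Then, with the loss $\|\cdot\|_\star^2$ in the definitions of $C_\varepsilon$ and $C$,*

$$\tfrac14S(Q)\le\sup_{\varepsilon\in\mathcal E}C_\varepsilon(Q)\le C(Q)\le2\kappa^2S(Q).$$

*If $(t,\Phi)$ satisfies (1.11), the constant $2\kappa^2t$ is achieved by*

$$\hat\beta=\arg\min_b\big\{\Phi\big((Y-Xb)/\sigma\big)+2tQ(b)\big\}.$$

Condition (1.12) holds for $Q_{\mathcal W}$ whenever $\mathcal W-\mathcal W\subset\kappa\mathcal W$. This includes symmetric convex sets, and $\ell_q$-balls with $q<1$ in any basis. It also holds, with $\kappa=2$, for oracles of the form (1.4) built on any nested subspaces and any positive penalties. Theorem 3 is thus an analogue, for vector losses and oracle inequalities, of the equivalence between statistical estimation and optimal recovery in [5]. Unlike the lower bounds in [5, 13], its lower bound concerns the class $\mathcal E$.

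**Remark.** The condition $\mathbf EF_t(s\xi)\le0$ extends the risk hull idea of [2]. Using a copy of the signal as the noise is the symmetrization device from the theory of arbitrarily varying channels [4]. The main probabilistic step is Lemma 4, which reduces the whole class $\mathcal E$ to the Gaussian expectation in (1.6). Its proof plants a signal in noise, as in the proof of the spread lemma in [16]. Up to the constant, Lemma 4 also follows from the representation of sub-Gaussian vectors as sums of a bounded number of Gaussian vectors [11], which we do not use. We make no claim that the estimators above can be computed efficiently.

## 2 Examples

**Additive constraints.** Take groups of size one in Theorem 2(c), so that $\Lambda=1$. For any spectrum, the Gaussian minimax risk over a closed set $\{\beta:\sum_k\psi_k(\beta(k))\le1\}$ as in (c) lies between $H(\mathcal W)/64$ and $6H(\mathcal W)$. This covers all weighted $\ell_q$-bodies with $q>0$, including the ellipsoids of [3]. It also covers the vectors with at most $m$ nonzero coefficients. For these, $H(\mathcal W)$ is the expected sum of the $m$ largest of the numbers $\sigma^2\xi^2(k)/\lambda(k)$.

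**Selection of frequencies.** Let $\mathcal M$ be any nonempty family of subsets of $\{1,\dots,p\}$, let $\pi(M)>0$, and put

$$Q(\beta)=\min_{M\in\mathcal M}\Big\{\sum_{k\notin M}\beta^2(k)+\pi(M)\Big\}.$$

For direct observations, sufficient conditions on $\pi$ are given in [1]. Consider the risk hull condition

$$\mathbf E\max_{M\in\mathcal M}\Big\{\sigma^2\sum_{k\in M}\frac{\xi^2(k)}{\lambda(k)}-t\,\pi(M)\Big\}\le0. \tag{2.1}$$

**Corollary 2** *If some estimator satisfies (1.3) for all $\varepsilon\in\mathcal E$, then (2.1) holds with $t=2C$. Conversely, if (2.1) holds with some $t\ge1$, then some estimator satisfies (1.3) with $C=384\,t$ for all $\varepsilon\in\mathcal E$.*

*Proof.* Taking $h$ in (1.6) equal to $x$ on $M$ and to $0$ elsewhere gives
$$F_t(x)\ge\max_{M\in\mathcal M}\Big\{\sum_{k\in M}x^2(k)-t\pi(M)\Big\}.$$
For $t\ge1$ this is an equality, since the coordinates outside $M$ contribute at most $(1-t)h^2(k)\le0$. Now apply Theorem 1. □

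In particular, under sub-Gaussian noise, a pointwise inequality with the cut-off oracle $R_\circ$ exists with a constant of order $t\ge1$ if and only if, up to an absolute factor in $t$,

$$\mathbf E\max_{1\le m\le p}\sum_{k\le m}\frac{\xi^2(k)-t}{\lambda(k)}\le0.$$

**A set for which white Gaussian noise is easier.** Exact knowledge of the noise law can be exploited. A small excess of energy at low frequencies may reveal where the signal is located at high frequencies.

**Proposition 1** *For every integer $J\ge2$ there are $p$, a spectrum and a compact solid set $\mathcal W$ such that $H(\mathcal W)\ge J/2$ and $C_\xi(Q_{\mathcal W})\le4$.*

*Proof.* Put $a=\sqrt J$ and fix an integer $L$ with $L\,\mathbf P\{|\xi(1)|\ge a\}\ge8J$. By Chebyshev's inequality, for each $m\ge1$, with probability at least $1-1/(2J)$ there are at least $m$ moduli greater than or equal to $a$ among $Lm$ independent standard Gaussian variables.

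Given integers $m_1,\dots,m_J$, we build a tree of depth $J$. For $1\le j\le J$, each vertex $u$ of depth $j-1$ owns a set $E_u$ of $Lm_j$ coordinates, on which $s^2(k)=1/(Jm_j)$. These sets are disjoint. The children of $u$ are the subsets of $E_u$ of size $m_j$. A path from the root to a leaf is thus a sequence of sets $M_1,\dots,M_J$.

Let $\mathcal W$ consist of the vectors with $|\beta|\le as$ that vanish outside $M_1\cup\dots\cup M_J$ for some path. Each $M_j$ contributes at most $1$ to $\|\beta\|^2$. Each step down the tree involves new coordinates. Hence, with probability at least $1/2$, there is a path on which $|\xi(k)|\ge a$ throughout. On this event $\Psi_{\mathcal W}(s\xi)=J$, so $H(\mathcal W)\ge J/2$.

For a vertex $u$ of depth $j-1$, the statistic
$$T_u=\sum_{k\in E_u}\big[V^2(k)/s^2(k)-1\big]$$
has mean $\mu_u=\sum_{k\in E_u}\beta^2(k)/s^2(k)$ and variance $2Lm_j+4\mu_u$. Mark $u$ if $T_u>m_j/2$. Let $\Omega$ be the event that no vertex with $\mu_u=0$ is marked and every vertex with $\mu_u\ge m_j$ is marked.

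By Chebyshev's inequality, a given vertex of depth $j-1$ violates this with probability at most $(8L+16)/m_j$. The number of such vertices depends only on $L,m_1,\dots,m_{j-1}$. We can therefore choose $m_1,m_2,\dots$ successively so that $\mathbf P(\Omega^c)\le1/(4J)$ for all $\beta\in\mathcal W$.

Take a marked vertex of greatest depth $i$, or the root with $i=0$ if nothing is marked. It determines sets $M_1,\dots,M_i$. On these sets let $\hat\beta(k)$ be $V(k)$ truncated to $[-as(k),as(k)]$, and put $\hat\beta(k)=0$ elsewhere. The loss never exceeds $4J$, so $\Omega^c$ contributes at most $1$ to the risk.

Fix a path that carries $\beta$. On $\Omega$ the selected vertex lies on this path, and the loss splits into three parts:

- The levels $j\le i$ contribute at most the sum of $s^2(k)\xi^2(k)$ over the whole path, which has expectation $1$.
- The level $i+1$ contributes at most $1$.
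- Each deeper level contributes less than $1/J$, because its owner is unmarked.

The risk is therefore at most $4$. □

## 3 Proofs

### 3.1 Auxiliary facts

Let $Q$ be a solid oracle risk. By the definition of $F_t$,

$$\|a\wedge x\|^2\le tQ(a)+F_t(x)\quad\text{for all }a,x. \tag{3.1}$$

Since $Q(h\wedge x)\le Q(h)$, we also have

$$F_t(x)=\max_{|h|\le|x|}\big\{\|h\|^2-tQ(h)\big\}. \tag{3.2}$$

The function $F_t$ is nondecreasing in each $|x(k)|$ and satisfies $-tQ(0)\le F_t(x)\le\|x\|^2-tQ(0)$. It is continuous, because $|F_t(x)-F_t(y)|\le\sum_k|x^2(k)-y^2(k)|$. Hence the minimum in (1.7) is attained. All minimizers and maximizers below are chosen Borel measurable, which is possible by the standard selection theorem.

Denote by $h_t(x)$ a maximizer in (3.2). Comparison with $h=0$ gives $Q(h_t(x))\le Q(0)+\|x\|^2/t$, so $Q(h_t(s\varepsilon))$ is integrable for $\varepsilon\in\mathcal E$.

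The function $t\mapsto\mathbf EF_t(s\xi)$ is finite, convex and decreasing on $(0,\infty)$. It is negative for large $t$. It is positive for small $t$, since $Q$ is finite at a nonzero point. Thus $0<H(Q)<\infty$, and

$$\mathbf EF_t(s\xi)\le0\quad\text{if and only if}\quad t\ge H(Q). \tag{3.3}$$

In what follows, $\zeta$ is a vector of independent symmetric signs, independent of the other variables given.

**Lemma 1** *If $\varepsilon\in\mathcal E$ and $|z|\le|\varepsilon|$ almost surely, then $\zeta z\in\mathcal E$.*

*Proof.* For any $u$,

$$\mathbf Ee^{\langle u,\zeta z\rangle}=\mathbf E\prod_k\cosh\big(u(k)z(k)\big)\le\mathbf E\prod_k\cosh\big(u(k)\varepsilon(k)\big)=\mathbf Ee^{\langle\zeta u,\varepsilon\rangle}\le e^{\|u\|^2/2}.\qquad\square$$

The next lemma says that a small sub-Gaussian signal cannot be recovered from white noise. We write $\mathcal K(\cdot\|\cdot)$ for the Kullback–Leibler divergence, and $\gamma$ for the standard Gaussian law in any dimension.

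**Lemma 2** *Let $Z/c\in\mathcal E$ with $c>0$, and let $\xi$ be independent of $Z$. Then*

$$\mathbf E\big\|\mathbf E[Z\mid Z+\xi]\big\|^2\le c^2\,\mathbf E\|Z\|^2.$$

*Proof.* Let $\nu$ be the law of $Z$, let $\nu_y$ be its conditional law given $Z+\xi=y$, and let $m(y)$ be the mean of $\nu_y$. The variational inequality for the divergence gives

$$\langle u,m(y)\rangle\le\mathcal K(\nu_y\|\nu)+c^2\|u\|^2/2.$$

Taking $u=m(y)/c^2$, we obtain $\|m(y)\|^2\le2c^2\mathcal K(\nu_y\|\nu)$. The average of $\mathcal K(\nu_y\|\nu)$ is the mutual information between $Z$ and $Z+\xi$. It does not exceed $\mathbf E\,\mathcal K(N(Z,I)\|\gamma)=\mathbf E\|Z\|^2/2$. □

Lemma 2 concerns the unweighted norm. To pass to the weights $s^2(k)$, we apply it to every tail of the spectrum, using one coupling that serves all tails at once.

**Lemma 3** *Let $Z/c\in\mathcal E$ with $0<c<1/\sqrt2$. On an extension of the probability space there is a standard Gaussian vector $B$ such that*

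$$\big[\mathbf E\|s(Z\wedge B)\|^2\big]^{1/2}\ge\Big(\frac1{\sqrt2}-c\Big)\big[\mathbf E\|sZ\|^2\big]^{1/2}.$$

*Proof.* We use two classical inequalities.

- Talagrand's inequality [19]: if a law $\nu$ on $\mathbb R$ has a positive density and $T$ is the increasing map carrying $\nu$ to $\gamma$, then $\int(y-T(y))^2\,d\nu(y)\le2\mathcal K(\nu\|\gamma)$.
- The logarithmic Sobolev inequality [10]: if $d\nu=\ell\,d\gamma$ on $\mathbb R^d$ with a smooth $\ell>0$, then $2\mathcal K(\nu\|\gamma)\le\int\|\nabla\log\ell\|^2\,d\nu$.

Put $U=Z+\xi$, with $\xi$ independent of $Z$. For $k=p,p-1,\dots,1$, let $B(k)$ be the image of $U(k)$ under the increasing map that carries the conditional law of $U(k)$ given $U(k+1),\dots,U(p)$ to $\gamma$. Then $B(k)$ is standard Gaussian and independent of $U(k+1),\dots,U(p)$. Hence $B$ is a standard Gaussian vector.

Fix $m$. Let $Z_{\ge m}$ and $U_{\ge m}$ consist of the coordinates $k\ge m$, and let $\nu$ be the law of $U_{\ge m}$. Its density with respect to $\gamma$ is

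$$\ell(y)=\mathbf E\exp\big\{\langle y,Z_{\ge m}\rangle-\|Z_{\ge m}\|^2/2\big\},$$

so $\nabla\log\ell(y)=\mathbf E[Z_{\ge m}\mid U_{\ge m}=y]$. Apply Talagrand's inequality conditionally to each coordinate and sum by the chain rule for $\mathcal K$. Then use the logarithmic Sobolev inequality and Lemma 2. This yields

$$\sum_{k\ge m}\mathbf E\big(U(k)-B(k)\big)^2\le2\mathcal K(\nu\|\gamma)\le\mathbf E\big\|\mathbf E[Z_{\ge m}\mid U_{\ge m}]\big\|^2\le c^2\sum_{k\ge m}\mathbf EZ^2(k).$$

Multiply by $s^2(m)-s^2(m-1)\ge0$, where $s(0)=0$, and sum over $m$. We get

$$\mathbf E\|s(U-B)\|^2\le c^2\,\mathbf E\|sZ\|^2. \tag{3.4}$$

Given $Z$, the event $Z(k)\xi(k)\ge0$ has probability at least $1/2$, and on this event $|U(k)|\ge|Z(k)|$. Therefore

$$\mathbf E\|s(Z\wedge U)\|^2\ge\tfrac12\,\mathbf E\|sZ\|^2. \tag{3.5}$$

Since $Z\wedge U\le Z\wedge B+|U-B|$, the lemma follows from (3.4), (3.5) and the triangle inequality. □

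**Lemma 4** *For any solid oracle risk $Q$ and any $\varepsilon\in\mathcal E$,*

$$\mathbf EF_{64H(Q)}(s\varepsilon)\le0.$$

*Proof.* Write $H=H(Q)$ and $h=h_{64H}(s\varepsilon)$. Put $c=1/(2\sqrt2)$ and $Z=c\,\zeta h/s$. By Lemma 1, $Z/c\in\mathcal E$. Take $B$ from Lemma 3 and let $g=s(Z\wedge B)$. Since $c(1/\sqrt2-c)=1/8$,

$$\mathbf E\|g\|^2\ge\mathbf E\|h\|^2/64.$$

We also have $|g|\le|sB|$ and $|g|\le|h|$. By (3.2), (3.3) and the solidity of $Q$,

$$\mathbf E\|g\|^2\le H\,\mathbf EQ(g)+\mathbf EF_H(sB)\le H\,\mathbf EQ(h).$$

Thus $\mathbf EF_{64H}(s\varepsilon)=\mathbf E\|h\|^2-64H\,\mathbf EQ(h)\le0$. □

The last lemma provides the lower bounds over $\mathcal E$. It does not require solidity.

**Lemma 5** *Let $Q$ be an oracle risk, and let $\Theta$ be a symmetric random vector with $X\Theta/\sigma\in\mathcal E$ and $\mathbf EQ(\Theta)<\infty$. If $\varepsilon$ has the law of $X\Theta/\sigma$, then, for the loss $\|\cdot\|_\star^2$,*

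$$C_\varepsilon(Q)\ge\frac{\mathbf E\|\Theta\|_\star^2}{4\,\mathbf EQ(\Theta)}.$$

*For the Euclidean norm, $4$ may be replaced by $2$.*

*Proof.* Use the law of $\Theta$ as a prior. Then $Y=X(\Theta+\Theta')$, where $\Theta'$ is an independent copy of $\Theta$. The data do not change when $\Theta$ and $\Theta'$ are exchanged. Hence any estimator satisfies

$$\mathbf E\|\hat\beta-\Theta\|_\star^2=\tfrac12\mathbf E\big[\|\hat\beta-\Theta\|_\star^2+\|\hat\beta-\Theta'\|_\star^2\big]\ge\tfrac14\mathbf E\|\Theta-\Theta'\|_\star^2.$$

Since $\mathbf E\Theta'=0$, Jensen's inequality gives $\mathbf E\|\Theta-\Theta'\|_\star^2\ge\mathbf E\|\Theta\|_\star^2$. For the Euclidean norm, $\mathbf E\|\Theta-\Theta'\|^2=2\mathbf E\|\Theta\|^2$. Finally, an estimator that satisfies the oracle inequality with constant $C$ has Bayes risk at most $C\,\mathbf EQ(\Theta)$. □

### 3.2 Proof of Theorem 1

We begin with (1.9). Assume $Q(\beta)<\infty$, and write
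$$b=\hat\beta_t,\qquad\eta=s\varepsilon=V-\beta,\qquad A=tQ(\beta)+F_t(\eta).$$

Let $\beta^*$ be the coordinatewise projection of $\beta$ onto $I(V)$. Both $0$ and $V$ lie in $I(V)$, so $|\beta^*|\le|\beta|$ and $|V-\beta^*|\le|\eta|$. Comparing $b$ with $\beta^*$ in (1.7), we obtain

$$tQ(b)+F_t(V-b)\le A. \tag{3.6}$$

Put $g_0=\beta\wedge\eta$, $g_1=\beta\wedge(V-b)$ and $g_2=b\wedge\eta$. Consider one coordinate and omit its index. By symmetry we may assume $V\ge0$, so that $0\le b\le V$. There are four cases:

- If $\beta>V$, then $|b-\beta|=(\beta-V)+(V-b)=g_0+g_1$.
- If $b\le\beta\le V$, then $|b-\beta|\le\min\{\beta,V-b\}=g_1$.
- If $0\le\beta<b$, then $|b-\beta|\le\min\{b,V-\beta\}=g_2$.
- If $\beta<0$, then $|b-\beta|=|\beta|+b=g_0+g_2$.

Summing the squares over the coordinates gives

$$\|b-\beta\|^2\le2\|g_0\|^2+2\big(\|g_1\|^2+\|g_2\|^2\big).$$

By (3.1), $\|g_0\|^2\le A$. By (3.1) and (3.6),

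$$\|g_1\|^2+\|g_2\|^2\le\big[tQ(\beta)+F_t(V-b)\big]+\big[tQ(b)+F_t(\eta)\big]\le2A.$$

This proves (1.9). Taking expectations, we get $C(Q)\le384H(Q)$ from Lemma 4, and $C_\xi(Q)\le6H(Q)$ from (3.3).

For the lower bound, fix $0<t<H(Q)$ and put

$$\Theta=\zeta\,h_t(s\xi). \tag{3.7}$$

A solid function does not depend on signs. Therefore (3.3) gives

$$\mathbf E\|\Theta\|^2>t\,\mathbf EQ(\Theta). \tag{3.8}$$

By Lemma 1, $\Theta/s\in\mathcal E$, and so $X\Theta/\sigma=\sum_k[\Theta(k)/s(k)]e_k^*\in\mathcal E$. Lemma 5 now provides $\varepsilon\in\mathcal E$ with $C_\varepsilon(Q)\ge t/2$. Let $t\uparrow H(Q)$. The middle inequality in (1.8) is immediate from the definitions. □

### 3.3 Proof of Theorem 2

For white Gaussian noise, $V$ is a sufficient statistic. Fix $0<t<H(Q)$ and take $\Theta$ from (3.7).

Consider one group $j$, and apply Lemma 2 with $c^2=1/2$ to $Z=\Theta_j/(\sqrt2\,s_j)$. This gives

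$$\mathbf E\big\|Z-\mathbf E[Z\mid Z+\xi]\big\|^2\ge\tfrac12\mathbf E\|Z\|^2,$$

where the observation noise $\xi$ is now independent of $\Theta$. Within the group, $s^2(k)$ varies by a factor of at most $\Lambda$. Hence, under the prior $\beta_j=\Theta_j/\sqrt2$,

$$\mathbf E\|\hat\beta_j-\beta_j\|^2\ge\frac{\mathbf E\|\Theta_j\|^2}{4\Lambda} \tag{3.9}$$

for any estimator based on $V_j$ and on data independent of $(\beta_j,V_j)$. The only property of $\Theta_j$ used here is $\Theta_j/s_j\in\mathcal E$.

(a) Choose $j$ with $\mathbf E\|\Theta_j\|^2\ge\mathbf E\|\Theta\|^2/J$. Let $\beta$ equal $\Theta_j/\sqrt2$ on this group and $0$ elsewhere. Then $Q(\beta)\le Q(\Theta)$. By (3.8) and (3.9), $C_\xi(Q)\ge t/(4\Lambda J)$. Let $t\uparrow H(Q)$.

(b) Let $\tilde\Theta$ have independent groups, each with the same law as the corresponding group of $\Theta$. Use the prior $\beta=\tilde\Theta/\sqrt2$. By solidity and additivity,
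$$\mathbf EQ(\beta)\le\mathbf EQ(\tilde\Theta)=\mathbf EQ(\Theta).$$
Sum (3.9) over $j$, apply (3.8), and let $t\uparrow H(Q)$.

(c) Here $\Theta\in\mathcal W$ and $\mathbf E\|\Theta\|^2=H(\mathcal W)$. Consider the two vectors with groups

$$\Theta_j\mathbf 1\{\psi_j(\Theta_j)\le1/2\}\qquad\text{and}\qquad\Theta_j\mathbf 1\{\psi_j(\Theta_j)>1/2\}.$$

One of them, say $U$, satisfies $\mathbf E\|U\|^2\ge H(\mathcal W)/2$. The indicators do not depend on $\zeta$, so $U/s\in\mathcal E$ by Lemma 1.

Let $\tilde U_j$ be independent copies of the groups $U_j$. Let $\tau_j$ be independent Bernoulli variables with mean $1/4$, independent of these copies. Define the prior $\beta_j=\tau_j\tilde U_j/\sqrt2$ and the events

$$G_j=\Big\{\tau_j=1,\ \sum_{i\ne j}\tau_i\psi_i(\tilde U_i)\le\tfrac12\Big\}.$$

Since $\sum_i\mathbf E\psi_i(\tilde U_i)\le1$, Markov's inequality gives $\mathbf P(G_j)\ge1/8$.

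On $G_j$ we have $\beta\in\mathcal W$. For the first choice of $U$, this follows from $\psi_j(\tilde U_j)\le1/2$. For the second choice, every nonzero term of the sum exceeds $1/2$. The sum therefore vanishes on $G_j$, while $\psi_j(\tilde U_j)\le1$.

The event $G_j$ and the observations in the other groups are jointly independent of $\tilde U_j$ and of the noise in group $j$. So (3.9), with $U_j$ in place of $\Theta_j$, applies conditionally on $G_j$. The maximal risk of any estimator over $\mathcal W$ is thus at least

$$\mathbf E\big[\|\hat\beta-\beta\|^2\mathbf 1\{\beta\in\mathcal W\}\big]\ge\sum_j\mathbf E\big[\|\hat\beta_j-\beta_j\|^2\mathbf 1_{G_j}\big]\ge\frac18\sum_j\frac{\mathbf E\|U_j\|^2}{4\Lambda}\ge\frac{H(\mathcal W)}{64\Lambda}.\qquad\square$$

### 3.4 Proof of Theorem 3

Let $(t,\Phi)$ satisfy (1.11). Put $r(b)=(Y-Xb)/\sigma$ and $L(b)=\Phi(r(b))+2tQ(b)$. Since $\Phi$ is even and convex and $\kappa\ge2$,

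$$\Phi\Big(\frac{X(a-b)}{\kappa\sigma}\Big)\le\Phi\Big(\frac{r(b)-r(a)}2\Big)\le\frac{\Phi(r(a))+\Phi(r(b))}2.$$

Apply (1.11) to $h=(a-b)/\kappa$ and use (1.12). We obtain

$$\|a-b\|_\star^2\le\frac{\kappa^2}2\big[L(a)+L(b)\big].$$

In particular, the lower semicontinuous function $L$ has bounded sublevel sets, and so it has a minimizer $\hat\beta$. Taking $a=\hat\beta$ and $b=\beta$ gives

$$\|\hat\beta-\beta\|_\star^2\le\kappa^2L(\beta)=\kappa^2\big[2tQ(\beta)+\Phi(\varepsilon)\big].$$

The upper bound follows by taking expectations.

For the lower bound, fix $0<t<S(Q)$ and set

$$f(h)=\|h\|_\star^2-tQ(h),\qquad\varphi_u(h)=\cosh\frac{\langle u,Xh\rangle}{\sigma}-e^{\|u\|^2/2},\quad u\in\mathbb R^n\setminus\{0\}.$$

We claim that some probability measure $\mu$ on $\mathbb R^p$ satisfies

$$\int f\,d\mu\ge0\qquad\text{and}\qquad\int\varphi_u\,d\mu\le0\ \text{ for all }u. \tag{3.10}$$

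The measures that satisfy the constraints with $u=e_1^*,\dots,e_p^*$ form a weakly compact set, on which $\|h\|_\star^2$ is uniformly integrable. The functions $Q$ and $\varphi_u$ are lower semicontinuous and bounded below. Hence each condition in (3.10) defines a closed subset of this compact set.

Suppose the claim is false. By compactness, there is then a finite set $\mathcal U$, containing $e_1^*,\dots,e_p^*$, such that $\int f\,d\mu<0$ whenever $\int\varphi_u\,d\mu\le0$ for all $u\in\mathcal U$.

Maximize $\int f\,d\mu$ under these finitely many constraints over the convex set of finitely supported probability measures on $\{Q<\infty\}$. The point mass at $0$ satisfies every constraint strictly, and the value of the problem is finite and nonpositive. For such a convex program, the value equals the unconstrained supremum of the Lagrangian for some multipliers $c_u\ge0$ [15, Section 8.3]. Evaluating the Lagrangian at point masses gives $f\le\sum_{u\in\mathcal U}c_u\varphi_u$. Thus

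$$\Phi(x)=\sum_{u\in\mathcal U}c_u\big[\cosh\langle u,x\rangle-e^{\|u\|^2/2}\big]$$

satisfies (1.11), which contradicts $t<S(Q)$. The claim is proved.

Let $\Theta$ be a vector with law $\mu$, multiplied by an independent symmetric sign. Since $Q$ is even, (3.10) gives $t\,\mathbf EQ(\Theta)\le\mathbf E\|\Theta\|_\star^2<\infty$ and $X\Theta/\sigma\in\mathcal E$. By Lemma 5, $C_\varepsilon(Q)\ge t/4$ for some $\varepsilon\in\mathcal E$. Letting $t\uparrow S(Q)$ completes the proof. □
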